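# Beyond the Monte Carlo Rate in the Fourier-based Evaluation of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The VENDI and RKE scores measure the diversity of generated data through the eigenvalues of a kernel matrix. The FKEA method of Ospanov et al. [1] summarizes the data by the covariance matrix of $r$ random Fourier frequencies, and approximates the kernel eigenvalues and eigenvectors with an error of order $r^{-1/2}$. In this work, we show that the same covariance matrix supports a quadratically faster rate. For every continuous normalized shift-invariant kernel on $\mathbb R^d$, our *Decoded FKEA* method achieves error $\widetilde O(\sqrt d/r)$ in both of FKEA's guarantees. The bound is independent of the sample size and logarithmic in the data radius. We also prove that $\min\{r^{-1/2},\sqrt d/r\}$ is the minimax eigenvalue error over these kernels up to logarithms, and that the exponent of $r$ is optimal already for the Gaussian kernel on the line. The decoder never revisits the data, but its cost can be exponential in $d$.

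## 1 Introduction

A generative model often has to be evaluated without a reference dataset. The VENDI [2] and RKE [3] scores serve this purpose by computing the entropy of the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of the normalized kernel matrix $\frac1nK$ of $n$ generated samples. For large $n$, this matrix is too expensive to form.

Ospanov et al. [1] addressed this difficulty with the Fourier-based Kernel Entropy Approximation (FKEA). It draws $r$ random frequencies [4] and accumulates a $2r\times2r$ covariance matrix in one pass. Their main guarantee [1, Theorem 2] states that the resulting eigenvalues and proxy eigenvectors satisfy, with probability $1-\delta$,

$$
\sqrt{\sum_j(\widetilde\lambda_j-\lambda_j)^2}\le\sqrt{\frac{8\log(n/2\delta)}{r}},\qquad
\sqrt{\sum_j\Big\|\frac1nK\widehat v_j-\lambda_j\widehat v_j\Big\|^2}\le\sqrt{\frac{32\log(n/2\delta)}{r}}. \tag{1}
$$

The concentration argument of Ospanov and Farnia [5] removes the dependence on $n$, leaving $r=O(\epsilon^{-2})$ frequencies for accuracy $\epsilon$. This order cannot be improved as long as one reports the eigenvalues of the covariance matrix itself, because there are only $2r$ of them.

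However, the matrix has on the order of $r^2$ entries, and the evaluator knows both the frequencies and their distribution. We use this information in two stages. The first fits a surrogate distribution to part of the matrix, which is accurate only to order $\sqrt{d/r}$. The second uses the surrogate as a control variate on the remaining frequencies, which multiplies that error by a further $r^{-1/2}$. Our contributions are:

- Proving both guarantees in (1) with error $\widetilde O(\sqrt d/r)$, for all continuous normalized shift-invariant kernels and FKEA's unchanged covariance matrix,
- Reducing the number of frequencies sufficient for accuracy $\epsilon$ to $\widetilde O(\min\{\epsilon^{-2},\sqrt d/\epsilon\})$, with corresponding guarantees for the entropy scores,
- Establishing eigenvalue lower bounds that match up to logarithmic factors.

## 2 Related Work

**Approximation of kernel entropy scores.** The closest results are those of [1, 5]. The latter also bounds the $\ell_2$ eigenvalue error from $n$ independent samples by $O(n^{-1/2})$ and relates FKEA to a truncated VENDI score. To our knowledge, no general rate better than $r^{-1/2}$ was known for estimating the spectrum from the FKEA matrix.

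**Improved feature maps.** Alternatives to independent Fourier features include quasi-Monte Carlo frequencies [6], importance sampling [7, 8] and polynomial sketches [9]. Recent work also computes Fourier features in near-linear time [10]. These methods approximate $K$ by a Gram matrix of features, so their eigenvalues are subject to the rank obstruction in Theorem 1(a).

**Decoding from moments and covariances.** Compressive statistical learning [11] fits models to random Fourier moments. In array processing, it is known that an $r\times r$ covariance can identify nearly $r^2$ sparse sources [12], with stable recovery when the sources have independent random signatures [13]. This is the closest precedent for our quadratic gain. In our problem the distribution need not be sparse, and the features of different points can be arbitrarily dependent. The size $\sqrt d/\epsilon$ also appears for kernel density coresets [14], which are selected using the data.

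**Techniques.** We use Bregman projections in von Neumann entropy [15], with a fresh batch of measurements at each step as in the golfing scheme [16]. The analysis draws on offset Rademacher bounds [17], the Nussbaum–Szkoła representation [18] and regularized Nyström approximation [19]. Accelerating Monte Carlo by a learned control variate is a classical idea; see for example [20].

## 3 Preliminaries

We fix samples $x_1,\dots,x_n\in\mathbb R^d$ and take probabilities over the frequencies. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Eigenvalue lists are padded with zeros when compared. The letter $c$ and the symbol $\lesssim$ refer to positive absolute constants.

### 3.1 Kernel Matrix and Entropy Scores

For a kernel with $k(x,x)=1$, let $K=[k(x_i,x_j)]$. The sorted eigenvalues $\lambda$ of $\frac1nK$ form a probability vector. The scores are
$$\mathrm{VENDI}_\alpha=\|\lambda\|_\alpha^{\alpha/(1-\alpha)}\ \ (\alpha>1),\qquad \mathrm{VENDI}_1=\exp\Big(-\sum_j\lambda_j\log\lambda_j\Big),\qquad \mathrm{RKE}=\mathrm{VENDI}_2 .$$

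### 3.2 Shift-Invariant Kernels and the FKEA Matrix

Throughout, $k(x,y)=\kappa(x-y)$ is real and continuous with $\kappa(0)=1$. By Bochner's theorem, $\kappa(x)=\mathbb E\,e^{i\omega^\top x}$ for $\omega$ drawn from a probability measure $\widehat\kappa$. FKEA draws independent $\omega_1,\dots,\omega_r\sim\widehat\kappa$ and computes
$$
\widetilde C=\frac1n\sum_{j=1}^n\widetilde\phi(x_j)\widetilde\phi(x_j)^\top,\qquad
\widetilde\phi(x)=\frac1{\sqrt r}\big[\cos(\omega_a^\top x),\ \sin(\omega_a^\top x)\big]_{a\le r}.
$$
One exact real number could encode a whole dataset, so we require estimators to work at finite precision.

**Definition 1.** A *decoder* knows the kernel, the data domain and the frequencies. It receives a symmetric matrix that is entrywise within $r^{-4}$ of $r\widetilde C$. For a given dataset, each received entry may be any fixed measurable function of the two frequencies defining it, subject to this tolerance.

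Exact entries are allowed, and so are entries rounded to $O(\log r)$ bits.

## 4 Feature Complexity of Kernel Spectrum Estimation

We first identify the limits on the accuracy attainable from $r$ frequencies. All proofs are in the Appendix.

**Theorem 1.**

**(a)** *For the Gaussian kernel $e^{-(x-y)^2/2}$, there is a dataset in $[0,24r]$ on which every vector $\widehat\lambda$ with at most $2r$ nonzero entries has $\|\widehat\lambda-\lambda\|_2\ge1/(7\sqrt r)$.*

**(b)** *For all $d,r\ge1$, there is a shift-invariant kernel on $\mathbb R^d$ with the following property. For every decoder, even one given exact entries, some dataset in $\{0,1\}^d$ gives*
$$\|\widehat\lambda-\lambda\|_2\ge\frac1{48}\min\Big\{\frac1{\sqrt r},\frac{\sqrt d}r\Big\}$$
*with probability at least $1/4$.*

**(c)** *For the kernel in (a), all large $r$ and every decoder, some dataset in $[0,O(\log^4r)]$ and some input allowed by Definition 1 give $\|\widehat\lambda-\lambda\|_2\ge c/(r\log^3r)$ with probability at least $1/4$.*

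**Remark 1.** Part (a) applies to FKEA and to the Gram matrix of any other $2r$-dimensional feature map. Part (b) shows that no general improvement of the rate is possible for $r\le d$. It leaves room when $r\gg d$, which is the regime we treat next.

## 5 A Near-Optimal Decoding Method for Kernel Entropy Scores

Fix $\delta\in(0,1)$ and choose $\Omega>0$ with $\mathbb P(\|\omega\|>\Omega)\le\delta/(2r)$. Let $\mathcal X$ be a finite set, fixed in advance, such that every point $x$ of the data domain has a nearest point $\bar x\in\mathcal X$ with
$$\|x-\bar x\|\le\frac1{2\Omega r^4}. \tag{2}$$
For a ball of radius $R$, the usual volume bound gives $|\mathcal X|\le(1+4R\Omega r^4)^d$.

Factor the kernel matrix of $\mathcal X$ as $\Phi^\top\Phi$, where $\Phi$ has full row rank $p$ and columns $\phi_x$. The random vector $(e^{-i\omega^\top x})_{x\in\mathcal X}$ has second moment $\Phi^\top\Phi$. It therefore almost surely equals $\Phi^\top\xi$ for a unique $\xi\in\mathbb C^p$. For a distribution $\nu$ on $\mathcal X$, put $C_\nu=\sum_x\nu_x\phi_x\phi_x^*$. Then
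$$\mathbb E\,\xi\xi^*=I,\qquad|\xi^*\phi_x|=1,\qquad\xi^*C_\nu\xi=1\ \text{ for every }\nu. \tag{3}$$

Write $\xi_a$ for the vector corresponding to $\omega_a$, so that $\xi_a^*C_\nu\xi_b=\sum_x\nu_xe^{i(\omega_a-\omega_b)^\top x}$. By the angle-difference formulas, combining four received entries at a time gives a Hermitian array $\widehat g$ with
$$\Big|\widehat g_{ab}-\frac1n\sum_je^{i(\omega_a-\omega_b)^\top x_j}\Big|\le4r^{-4}. \tag{4}$$
We fit the surrogate to these numbers using the regularized relative entropy
$$\mathcal D(\nu\|\nu')=\operatorname{Tr}\Big[(C_\nu+\tau I)\big(\log(C_\nu+\tau I)-\log(C_{\nu'}+\tau I)\big)\Big],$$
which is convex in $\nu$.

---

**Algorithm 1: Decoded FKEA**

1. Set $L=\lceil\log(r/\delta)\rceil$, $m=\lfloor r/(4L)\rfloor$, $q=mL$ and $\tau=24/m$. Take disjoint subsets of $\{1,\dots,r\}$: sets $\mathcal I_1,\dots,\mathcal I_L$ of size $2m$, and sets $\mathcal J,\mathcal J'$ of size $q$.

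2. **Fit the surrogate.** Let $\nu_0$ be uniform on $\mathcal X$. For $l=1,\dots,L$, let $\nu_l$ minimize $\mathcal D(\nu\|\nu_{l-1})$ over distributions satisfying
$$|\xi_a^*C_\nu\xi_b-\widehat g_{ab}|\le r^{-3}\qquad(a,b\in\mathcal I_l).$$
If there is none, keep $\nu_{l-1}$. Put $C'=C_{\nu_L}$.

3. **Split the surrogate.** With $\Xi=q^{-1/2}[\xi_a]_{a\in\mathcal J}$ and $\Psi=q^{-1/2}[\xi_a]_{a\in\mathcal J'}$, put
$$B'=(\Xi^*C'\Xi+\tau I)^{-1/2}\Xi^*C',\qquad S'=C'-B'^*B'\succeq0,\qquad Q'=B'\Psi .$$

4. **Correct it.** Put $Q=\big(\frac1q\widehat g_{\mathcal J\mathcal J}+\tau I\big)^{-1/2}\frac1q\widehat g_{\mathcal J\mathcal J'}$ and
$$
\widehat H=\begin{pmatrix}B'B'^*+QQ^*-Q'Q'^*&B'S'^{1/2}\\S'^{1/2}B'^*&S'\end{pmatrix},\qquad
\widehat Y=\begin{pmatrix}B'+(Q-Q')\Psi^*\\S'^{1/2}\end{pmatrix}.
$$

5. **Output** the decreasing eigenvalues $\widehat\lambda_j$ of $\widehat H$ and the score functions $\widehat u_j(x)=\phi_{\bar x}^*\widehat Y^*w_j$, where the $w_j$ are corresponding orthonormal eigenvectors.

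---

Proxy eigenvectors are obtained by evaluating the score functions on the samples and orthonormalizing. Let $\mathbf u_j=n^{-1/2}(\widehat u_j(x_i))_{i\le n}$, with $\mathbf u_j=0$ for $j>p+q$. Let $\widehat v_1,\dots,\widehat v_n\in\mathbb C^n$ be the columns of a unitary polar factor of $[\mathbf u_1,\dots,\mathbf u_n]$.

**Theorem 2.** *Consider any continuous shift-invariant kernel with $\kappa(0)=1$ and any fixed dataset satisfying (2). If $r\ge100L^2$, then with probability at least $1-\delta$,*
$$
\sqrt{\sum_j(\widehat\lambda_j-\lambda_j)^2}\le\epsilon_r\qquad\text{and}\qquad
\sqrt{\sum_{j=1}^n\Big\|\frac1nK\widehat v_j-\lambda_j\widehat v_j\Big\|^2}\le\epsilon_r,
$$
*where*
$$\epsilon_r=c\,\frac{\sqrt{\log(5|\mathcal X|)}\,\log^2(r/\delta)}{r}.$$
*On the same event, the raw scores satisfy $\sum_{j\le n}\|\mathbf u_j-\lambda_j\widehat v_j\|^2\le\epsilon_r^2$. In particular, for data in a ball of radius $R$,*
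$$\epsilon_r\lesssim\frac{\sqrt{d\log(r(1+R\Omega))}\,\log^2(r/\delta)}{r}.$$

For the Gaussian kernel with bandwidth $\sigma$, Markov's inequality allows $\Omega=\sqrt{2rd/\delta}/\sigma$.

**Corollary 1.** *Let $s$ be a known bound on the rank of $K$, for example $s=n$. Project $(\widehat\lambda_1,\dots,\widehat\lambda_s)$ onto the probability simplex, and let $\widehat{\mathrm{VENDI}}_\alpha$ be the score of the result. On the event of Theorem 2:*

- *For every $\alpha>1$,*
$$\Big|\widehat{\mathrm{VENDI}}_\alpha^{\frac{1-\alpha}\alpha}-\mathrm{VENDI}_\alpha^{\frac{1-\alpha}\alpha}\Big|\le\max\{1,s^{\frac1\alpha-\frac12}\}\,\epsilon_r .$$
- *If $\theta=\sqrt s\,\epsilon_r\le1/e$, then $|\log\widehat{\mathrm{VENDI}}_1-\log\mathrm{VENDI}_1|\le\theta\log(s/\theta)$.*

**Remark 2.** Use FKEA when $r\le d$ and Algorithm 1 otherwise. Theorem 1(b) then shows that the minimax eigenvalue error is $\min\{r^{-1/2},\sqrt d/r\}$ up to logarithms. By Theorem 1(c), it is $1/r$ up to logarithms for the Gaussian kernel in every fixed dimension, on balls of radius polynomial in $r$. For $\mathrm{VENDI}_1$, relative error $\eta$ is achieved with $\widetilde O(\sqrt{ds}/\eta)$ frequencies. In comparison, FKEA's reported score never exceeds $2r$, while the true score can equal $s$.

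## 6 Conclusion

Once the number of frequencies is well above the data dimension, the FKEA matrix determines the kernel eigenspace much more accurately than its own eigendecomposition reveals. We identified the optimal eigenvalue accuracy up to logarithms. It remains open whether a decoder polynomial in $d$ can beat the Monte Carlo rate, and whether the factor $\sqrt d$ is necessary for the Gaussian kernel in particular.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**(a)** Take $n=8r$ and $x_j=3j$. Each off-diagonal row sum of $K$ is at most $2\sum_{j\ge1}e^{-9j^2/2}<1/2$, so every $\lambda_j\ge1/(16r)$. At least $6r$ of these are estimated by zero. The error is thus at least $\sqrt{6r}/(16r)\ge1/(7\sqrt r)$.

**(b)** Let $s=\min\{d,r\}$. Give $\widehat\kappa$ mass $1/(8r)$ at each of $\pm\pi e_1,\dots,\pm\pi e_s$, and put the remaining mass at $0$. Take the dataset $(0,x)$ with $x$ uniform on $\{0,1\}^d$. If $w$ is the sum of the first $s$ coordinates of $x$, then $\lambda_2=(1-\kappa(x))/2=w/(4r)$.

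The FKEA matrix depends only on the coordinates selected by nonzero frequencies. The expected number of such frequencies is $s/4$. So with probability at least $1/2$, some $s'\ge s/2$ of the first $s$ coordinates are not selected.

Condition on the frequencies, the selected coordinates and any randomness of the decoder. Then $w$ is a constant plus a $\mathrm{Bin}(s',1/2)$ variable, whose atoms are at most $\min\{1/2,1/\sqrt{s'}\}$. An interval of length $\sqrt{s'}/4$ contains at most one integer if $s'<16$, and at most $\sqrt{s'}/2$ integers otherwise. It therefore has probability at most $1/2$.

Hence $|\widehat\lambda_2-\lambda_2|\ge\sqrt{s/2}/(32r)\ge\sqrt s/(48r)$ with probability at least $1/4$. By averaging, this holds for some fixed $x$.

**(c)** Put
$$\ell=\lceil\log r\rceil,\quad W=\sqrt{2\log(4r)},\quad h=\frac\pi{2W}\Big(1-\frac1\ell\Big),\quad n_0=4\ell^3,\quad n_1=32\ell^4 .$$
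Let $Z$ be the sum of a uniform variable on $\{0,\dots,n_1-1\}$ and an independent $\mathrm{Bin}(n_0,1/2)$ variable. Let $\mu$ be the law of $hZ$, and let $\mu'$ be its law conditioned on $Z$ being even, an event of probability $1/2$. Both are empirical distributions of datasets of size $n_12^{n_0}$.

For $|t|\le2W$, their characteristic functions differ by
$$\big|\mathbb E(-1)^Ze^{ithZ}\big|\le|\sin(th/2)|^{n_0}\le\cos\big(\pi/(2\ell)\big)^{n_0}\le r^{-4}.$$
With probability at least $3/4$, all $|\omega_a|\le W$. Each entry of $r\widetilde C$ is a signed half-sum of real or imaginary parts of the characteristic function at $\omega_a\pm\omega_b$. For $\mu$, report exact entries. For $\mu'$, report the entry of $\mu$ whenever it is within tolerance, and the exact entry otherwise. The two inputs then coincide with probability at least $3/4$.

It remains to separate the spectra. The spectrum of $\mu'$ has at most $J=(n_1+n_0)/2$ nonzero entries, and that of $\mu$ has at most $2J$. The measure $\mu$ gives mass exactly $1/n_1$ to $n_1-n_0$ consecutive lattice points. Let $T$ be their kernel matrix and $z(t)=(e^{itx})_x$ their vector of exponentials. With $\theta=1/2+1/\ell$, define
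$$\Pi=\frac h{2\pi}\int_{-\theta\pi/h}^{\theta\pi/h}z(t)z(t)^*\,dt .$$
Integrating over $[-\pi/h,\pi/h]$ instead would give $I$. Hence $0\preceq\Pi\preceq I$, and $\operatorname{Tr}\Pi=\theta(n_1-n_0)$.

Since $(\theta\pi/h)^2/2=\log r+O(1)$, the standard normal density is at least $c/r$ on the range of integration. Bochner's formula gives $T\succeq(c/r)\Pi$. By monotonicity of eigenvalues,
$$\sum_{j>J}\lambda_j(\mu)\ge\frac c{rn_1}\big(\theta(n_1-n_0)-J\big)\ge\frac c{2r\ell}.$$
Cauchy–Schwarz yields $\|\lambda(\mu)-\lambda(\mu')\|_2\gtrsim1/(r\ell^3)$. On one of the two datasets, the decoder errs by at least half this distance with probability at least $3/8$. ∎

### A.2 Proof of Theorem 2

We use four standard facts.

**(F1)** [21, Theorem 7.7.1, applied to both signs.] Let $y_1,\dots,y_m$ be i.i.d. vectors with $\|y_a\|^2\le b$, where $b\ge1$, and $\Sigma=\mathbb Ey_ay_a^*\preceq I$. For $s>0$,
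$$\mathbb P\Big(\Big\|\frac1m\sum_ay_ay_a^*-\Sigma\Big\|>s\Big)\le16b\exp\Big(-\frac{ms^2}{2b(1+s)}\Big).$$

**(F2)** [22] Let $Z_1,\dots,Z_q$ be i.i.d. in a Hilbert space, with $\|Z_a\|\le b$ and $\mathbb E\|Z_a\|^2\le\sigma^2$. With probability at least $1-2e^{-L}$, their average is within $c(\sigma\sqrt{L/q}+bL/q)$ of its mean.

**(F3)** For a finite adapted sequence $f_a\in[0,b]$, we have $\sum_af_a\le2\sum_a\mathbb E[f_a\mid\text{past}]+bL$ with probability at least $1-e^{-L}$. This follows from $e^u\le1+2u$ on $[0,1]$ and Markov's inequality for the resulting exponential supermartingale.

**(F4)** [23] For Hermitian matrices, the $\ell_2$ distance between sorted spectra is at most the Frobenius distance (Hoffman–Wielandt). With $|A|=(A^*A)^{1/2}$, any matrices of equal shape satisfy $\||A|-|A'|\|_F\le\sqrt2\|A-A'\|_F$ (Araki–Yamagami).

Also, if Hermitian matrices $A,A'$ have orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then for every function $f$,
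$$u_i^*\big(f(A)-f(A')\big)v_j=\big(f(a_i)-f(b_j)\big)\,u_i^*v_j. \tag{5}$$

The parameters satisfy $L\ge5$, $m\ge25L$, $1/m\le\tau\le1$, $q\tau=24L$ and $r\le e^L$.

**Reduction to $\mathcal X$.** Let $\mu$ be the empirical distribution of $\bar x_1,\dots,\bar x_n$, and put $C=C_\mu$. By (2), rounding changes each kernel value by at most $r^{-4}+\delta/r\le2/r$. It therefore changes $\frac1nK$ by at most $2/r$ in Frobenius norm. By (F4), it suffices to prove the theorem with the kernel matrix of the rounded points.

With probability at least $1-\delta/2$, all $\|\omega_a\|\le\Omega$. Then (2) and (4) give
$$|\widehat g_{ab}-\xi_a^*C\xi_b|\le\zeta:=r^{-3}\qquad\text{for all }a,b. \tag{6}$$
For the analysis, replace any entry violating (6) by $\xi_a^*C\xi_b$. This changes the run with probability at most $\delta/2$, and each entry still depends only on $\omega_a,\omega_b$. We may thus assume that (6) always holds. In particular, $\mu$ is feasible in every projection step.

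#### The surrogate

For positive semidefinite matrices, define
$$h(A,A')=\big\|(A+\tau I)^{1/2}-(A'+\tau I)^{1/2}\big\|_F .$$
Write $M_\nu=\log(I+C_\nu/\tau)$.

**Lemma 1.** *For any $\nu$, the matrix $M=M_\mu-M_\nu$ satisfies*
$$h(C,C_\nu)^2\le\mathcal D(\mu\|\nu),\qquad\operatorname{Tr}\big[M^2(C+\tau I)\big]\le(L+2)\,\mathcal D(\mu\|\nu).$$
*Moreover, $\|M\|\le L$, $\|M\xi_a\|^2\le4/\tau$ and $|\xi_a^*M\xi_b|\le2/\tau$.*

*Proof.* Apply (5) to $C+\tau I$ and $C_\nu+\tau I$. Put $w_{ij}=|u_i^*v_j|^2$ and $y_{ij}=\log(a_i/b_j)$, so that $|y_{ij}|\le\log(1+1/\tau)\le L$. The two matrices have equal trace, hence
$$\mathcal D(\mu\|\nu)=\sum_{ij}w_{ij}a_i\big(y_{ij}-1+e^{-y_{ij}}\big).$$
The two left-hand sides in the lemma equal $\sum w_{ij}a_i(1-e^{-y_{ij}/2})^2$ and $\sum w_{ij}a_iy_{ij}^2$. The displayed claims follow from the scalar inequalities
$$(1-e^{-y/2})^2\le y-1+e^{-y},\qquad y^2\le(2+|y|)(y-1+e^{-y}).$$
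The remaining claims follow from (3) and the relations $0\preceq M_\nu\preceq LI$, $M_\nu^2\preceq C_\nu/\tau$ and $M_\nu\preceq C_\nu/\tau$, which also hold for $\mu$. ∎

The same formula shows that $\mathcal D$ is nonnegative for any pair of distributions.

**Lemma 2.** *Let $\Gamma=\frac1m\sum_{a\le m}\xi_a\xi_a^*$. For fixed vectors $(v_x)_{x\in\mathcal X}$ and $t>0$,*
$$\mathbb E\max_x\Big(|\phi_x^*(\Gamma-I)v_x|-t\,v_x^*(\Gamma+I)v_x\Big)_+\le\frac{2\log(5|\mathcal X|)}{tm}.$$

*Proof.* Put $Y_{ax}=(\phi_x^*\xi_a)(\xi_a^*v_x)$. By (3), the empirical and true means of $|Y_{ax}|^2$ are $v_x^*\Gamma v_x$ and $\|v_x\|^2$. Let $Y'$ be an independent copy and put $W=Y-Y'$. By Jensen's inequality, the bound $|Y|^2+|Y'|^2\ge|W|^2/2$ and symmetry, the expectation is at most
$$\mathbb E\max_{x,\ \theta\in\{\pm1\pm i\}}\Big(\frac1m\sum_a\varepsilon_a\operatorname{Re}(\theta W_{ax})-\frac t{2m}\sum_a|W_{ax}|^2\Big)_+,$$
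where the $\varepsilon_a$ are independent signs. Since $\operatorname{Re}(\theta W)^2\le2|W|^2$, each bracket has moment generating function at most $1$ at the point $tm/2$. The expected maximum of these $4|\mathcal X|$ variables and zero is therefore at most $\frac2{tm}\log(4|\mathcal X|+1)$. ∎

**Lemma 3.** *With probability at least $1-e^{-L}$, we have $h(C,C')^2\lesssim L^2\log(5|\mathcal X|)/m$.*

*Proof.* Consider one step from $\nu$ to $\nu^+$, conditioned on the earlier batches. Write
$$C^+=C_{\nu^+},\quad E=C-C^+,\quad M=M_\mu-M_\nu,\quad D=\mathcal D(\mu\|\nu),\quad D^+=\mathcal D(\mu\|\nu^+).$$
Since $\mu$ is feasible, first-order optimality gives $\operatorname{Tr}[(M_{\nu^+}-M_\nu)E]\ge0$. Consequently,
$$D-D^+=\mathcal D(\nu^+\|\nu)+\operatorname{Tr}[(M_{\nu^+}-M_\nu)E]\ge0, \tag{7}$$
$$D^+\le D^++\mathcal D(\nu^+\|\mu)=\operatorname{Tr}[(M_\mu-M_{\nu^+})E]\le\operatorname{Tr}(ME). \tag{8}$$

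Split the current batch into two halves. Let $\Xi_1,\Xi_2$ have the corresponding columns $\xi_a/\sqrt m$, and put $\Gamma_i=\Xi_i\Xi_i^*$. We have
$$\Gamma_1M\Gamma_2-M=(\Gamma_1-I)M\Gamma_2+M(\Gamma_2-I).$$
Set $t=1/(400L^2)$. Apply Lemma 2 to $\Gamma_1$, conditionally on $\Gamma_2$, with $v_x=M\Gamma_2\phi_x$. Apply it also to $\Gamma_2$ with $v_x=M\phi_x$. We obtain a random variable $Z\ge0$ with $\mathbb EZ\le4\log(5|\mathcal X|)/(tm)$ such that, for all $x$,
$$|\phi_x^*(\Gamma_1M\Gamma_2-M)\phi_x|\le t\,\phi_x^*(W_1+W_2)\phi_x+Z,$$
where $W_1=\Gamma_2M(\Gamma_1+I)M\Gamma_2$ and $W_2=M(\Gamma_2+I)M$. Summing against $\mu+\nu^+$ and using (8),
$$D^+\le|\operatorname{Tr}(\Gamma_1M\Gamma_2E)|+t\operatorname{Tr}[(W_1+W_2)(C+C^+)]+2Z. \tag{9}$$

We next remove the dependence of the right side on $C^+$. Both $\mu$ and $\nu^+$ are feasible, so $\|\Xi_i^*E\Xi_j\|_F\le2\zeta$ for $i,j\in\{1,2\}$. The matrix $W_1$ begins and ends with $\Gamma_2$, so these constraints control $\operatorname{Tr}(W_1E)$ as well as the first term of (9). By Lemma 1,
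$$|\operatorname{Tr}(\Gamma_1M\Gamma_2E)|\le\frac{4\zeta}\tau,\qquad
|\operatorname{Tr}(W_1E)|\le2\zeta\big(\|\Xi_1^*M\Xi_2\|_F^2+\|M\Xi_2\|_F^2\big)\le\frac{16\zeta}{\tau^2}.$$
These two bounds sum to at most $1/r$.

For $W_2$, apply (F1) to $y=M\xi/L$ with $b=m/(8L)$ and $s=1$. This gives $\|W_2\|\le3L^2$ with probability at least $1-e^{-L}$. On that event, the triangle inequality and Lemma 1 give
$$\operatorname{Tr}(W_2C^+)\le\big\|W_2^{1/2}(C^++\tau I)^{1/2}\big\|_F^2\le2\operatorname{Tr}[W_2(C+\tau I)]+6L^2D^+ .$$
Since $6tL^2\le1/2$, inequality (9) becomes
$$\tfrac12D^+\le2t\operatorname{Tr}(W_1C)+3t\operatorname{Tr}[W_2(C+\tau I)]+2Z+1/r .$$

By (3),
$$\mathbb E\,\Gamma_2C\Gamma_2=(1-1/m)C+I/m\preceq C+\tau I .$$
Hence each of the two traces has expectation at most $2\operatorname{Tr}[M^2(C+\tau I)]\le2(L+2)D$. Using (7) on the exceptional event, we conclude that
$$\mathbb ED^+\le\big(e^{-L}+20t(L+2)\big)D+\beta\le\frac D{16}+\beta,\qquad\beta=\frac{6500L^2\log(5|\mathcal X|)}m .$$

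Finally, let $D_l=\mathcal D(\mu\|\nu_l)$ and $V_l=D_l\mathbf 1\{D_l>16\beta\}$. The last bound and the monotonicity (7) give $\mathbb EV_{l+1}\le\mathbb EV_l/8$. Also $D_0\le\operatorname{Tr}[(M_\mu-M_{\nu_0})(C-C_{\nu_0})]\le2L$. Thus
$$\mathbb P(D_L>16\beta)\le8^{-L}\frac{2L}{16\beta}\le8^{-L}m\le e^{-L}.$$
Lemma 1 completes the proof. ∎

#### The correction

From now on, condition on $C'$, which is independent of $\Xi$ and $\Psi$. Put $\bar h=h(C,C')+\sqrt\tau$ and
$$G=\Xi^*C\Xi,\qquad B=(G+\tau I)^{-1/2}\Xi^*C,\qquad S=C-B^*B .$$
A prime denotes the same construction with $C'$, in agreement with Algorithm 1. The Woodbury identity gives
$$S=\tau C^{1/2}\big(C^{1/2}\Xi\Xi^*C^{1/2}+\tau I\big)^{-1}C^{1/2}\succeq0. \tag{10}$$

**Lemma 4.** *With probability at least $1-4e^{-L}$, we have $S,S'\preceq2\tau I$ and*
$$h(T^*CT,T^*C'T)\lesssim\bar h\qquad\text{for both }T=\Xi\text{ and }T=[\,I\ \ \Xi\,].$$

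*Proof.* Let $P=C^{1/2}(C+\tau I)^{-1/2}$. Apply (F1) to $q$ copies of $P\xi$, with $b=1/\tau$ and $s=1/2$, and do the same for $C'$. With probability at least $1-2e^{-L}$,
$$\|P(\Xi\Xi^*-I)P\|\le\tfrac12,\qquad\|P'(\Xi\Xi^*-I)P'\|\le\tfrac12. \tag{11}$$
The inverted matrix in (10) is then at least $\frac12(C+\tau I)$, so $S\preceq2\tau I$. The same holds for $S'$.

Put $X=(C+\tau I)^{1/2}$, $\Delta=X-X'$ and $O=C^{1/2}(X+\sqrt\tau I)^{-1}$. Then $X=\sqrt\tau I+OC^{1/2}$ and $O^2\preceq P^2\preceq I$. It follows that $\Delta=OC^{1/2}-O'C'^{1/2}$ and
$$C-C'=X\Delta+\Delta X'=C^{1/2}O\Delta+\Delta O'C'^{1/2}+2\sqrt\tau\,\Delta. \tag{12}$$

Apply (5) to $A=T^*CT+\tau I$ and $A'=T^*C'T+\tau I$. In their eigenbases, the entries of $A^{1/2}-A'^{1/2}$ are those of $T^*(C-C')T$ divided by $\sqrt{a_i}+\sqrt{b_j}$. For the three terms of (12), bound this denominator below by $\sqrt{a_i}$, $\sqrt{b_j}$ and $2\sqrt\tau$, respectively. Since $A^{-1/2}T^*C^{1/2}$ and its primed version are contractions,
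$$h(T^*CT,T^*C'T)\le2\|\Delta T\|_F+\|T^*\Delta T\|_F .$$
As $\|\Delta\|_F\le\bar h$, it remains to bound $\|\Delta\Xi\|_F$ and $\|\Xi^*\Delta\Xi\|_F$ by $c\bar h$.

By (3), $\|\Delta\xi\|\le2$ and $\mathbb E\|\Delta\xi\|^2=\|\Delta\|_F^2$. So (F3) gives
$$\|\Delta\Xi\|_F^2\le2\|\Delta\|_F^2+4L/q\lesssim\bar h^2 .$$

For the diagonal of $\Xi^*\Delta\Xi$, note that $\xi^*(C-C')\xi=0$. Then (12) implies $|\xi^*\Delta\xi|\le\|\Delta\xi\|/\sqrt\tau$. The squared diagonal entries therefore sum to at most $\|\Delta\Xi\|_F^2/(q\tau)$.

For the off-diagonal entries, number the indices in $\mathcal J$ from $1$ to $q$ and apply (F3) to
$$f_a=\min\Big\{6,\ \frac1q\sum_{b<a}|\xi_b^*\Delta\xi_a|^2\Big\}.$$
Each conditional mean is at most $\|\Delta\Xi\|_F^2$. On the event (11), the truncation is inactive, because $\|\Xi^*\Delta\xi_a\|\le\|\Xi^*O\|+\|\Xi^*O'\|\le\sqrt6$. The squared off-diagonal entries thus sum to
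$$\frac2q\sum_af_a\le4\|\Delta\Xi\|_F^2+\frac{12L}q\lesssim\bar h^2 .$$
The two applications of (F3) fail with total probability at most $2e^{-L}$. ∎

**Lemma 5.** *On the event of Lemma 4, $\|S-S'\|_F\lesssim\sqrt\tau\,\bar h$ and $\|B-B'\|_F\lesssim\bar h$.*

*Proof.* Take $T=[\,I\ \ \Xi\,]$ and define
$$\mathbf X=(T^*CT+\tau I)^{1/2},\quad\Theta=(G+\tau I)^{-1}\Xi^*C,\quad
J=\begin{pmatrix}I\\-\Theta\end{pmatrix},\quad N=\begin{pmatrix}0\\(G+\tau I)^{-1/2}\end{pmatrix}.$$
Direct multiplication gives
$$\mathbf X^2J=\begin{pmatrix}S+\tau I\\0\end{pmatrix},\qquad N^*\mathbf X^2N=I .$$
Hence $\|\mathbf XJ\|\le\sqrt{3\tau}$ and $\|\mathbf XN\|=1$. Since $\mathbf X\succeq\sqrt\tau I$, also $\|J\|\le\sqrt3$ and $\|N\|\le\tau^{-1/2}$. The primed matrices obey the same bounds. The displayed identities further give
$$J^*(\mathbf X^2-\mathbf X'^2)J'=S-S',\qquad N^*(\mathbf X^2-\mathbf X'^2)J'=B-(G+\tau I)^{1/2}\Theta' .$$
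Substitute $\mathbf X^2-\mathbf X'^2=\mathbf X\boldsymbol\Delta+\boldsymbol\Delta\mathbf X'$, where $\boldsymbol\Delta=\mathbf X-\mathbf X'$. We obtain
$$\|S-S'\|_F\le6\sqrt\tau\,\|\boldsymbol\Delta\|_F,\qquad\|B-(G+\tau I)^{1/2}\Theta'\|_F\le2\sqrt3\,\|\boldsymbol\Delta\|_F .$$
Finally, $B'=(G'+\tau I)^{1/2}\Theta'$, so $\|(G+\tau I)^{1/2}\Theta'-B'\|_F\le\sqrt3\,h(G,G')$. Lemma 4 bounds both $\|\boldsymbol\Delta\|_F$ and $h(G,G')$ by $c\bar h$. ∎

#### Eigenvalues

Let $F$ have rows $n^{-1/2}\phi_{\bar x_i}^*$. Then $F^*F=C$, and $A=FF^*$ is the normalized kernel matrix of the rounded data. Define
$$Y=\begin{pmatrix}B\\S'^{1/2}\end{pmatrix},\qquad H=YY^*,\qquad\bar C=Y^*Y=C+S'-S .$$
We claim that, on the event of Lemma 4 and with conditional probability at least $1-4e^{-L}$ over $\Psi$,
$$\mathcal E:=\|\widehat H-H\|_F+\|\bar C-C\|_F+\|F(\widehat Y-Y)^*\|_F\lesssim\sqrt\tau\,\bar h. \tag{13}$$

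Lemma 5 bounds the middle term. It also bounds the off-diagonal block $(B'-B)S'^{1/2}$ of $\widehat H-H$, since $\|S'\|\le2\tau$.

For the remaining terms, first suppose that the entries are exact, so that $Q=B\Psi$. The upper-left block of $\widehat H-H$ and the nonzero block of $F(\widehat Y-Y)^*$ are then the centered averages of $q$ independent copies of
$$B\xi\xi^*B^*-B'\xi\xi^*B'^*\qquad\text{and}\qquad F\xi\xi^*(B-B')^*,$$
respectively. By (3) and (10), the vectors $B\xi$, $B'\xi$ and $F\xi$ have norm at most $1$. Both random matrices therefore have Frobenius norm at most $2\|(B-B')\xi\|\le4$, and second moment at most $4\|B-B'\|_F^2$. By (F2) and Lemma 5, both centered averages are at most $c(\bar h\sqrt{L/q}+L/q)\lesssim\sqrt\tau\,\bar h$.

In general, (6) perturbs $G$ and $\Xi^*C\Psi$ by at most $\zeta\le\tau/2$ in Frobenius norm. Using (5) for the inverse square root and $\|\Xi^*C\Psi\|\le1$, we get $\|Q-B\Psi\|_F\le3\zeta\tau^{-3/2}\le1/r$. Since $\|B\Psi\|,\|F\Psi\|\le1$, this changes $\mathcal E$ by at most $4/r\le\tau$. This proves (13).

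The matrices $H$ and $\bar C$ have the same nonzero eigenvalues, and so do $C$ and $A$. Two applications of (F4), followed by Lemma 3, give
$$\|\widehat\lambda-\lambda\|_2\le\mathcal E\lesssim\frac{L\sqrt{\log(5|\mathcal X|)}}m\lesssim\frac{L^2\sqrt{\log(5|\mathcal X|)}}r. \tag{14}$$
The total failure probability is at most $\delta/2+9e^{-L}\le\delta$.

#### Eigenvectors

Let $Z=FY^*$. Then
$$|Z^*|=|\bar C^{1/2}F^*|,\qquad A=|C^{1/2}F^*|,\qquad|Z|=|C^{1/2}Y^*|,\qquad H=|\bar C^{1/2}Y^*| .$$
By (F4), (5) and the inequality $|\sqrt a-\sqrt b|\sqrt b\le|a-b|$,
$$\big\||Z^*|-A\big\|_F\le\sqrt2\,\big\|(\bar C^{1/2}-C^{1/2})C^{1/2}\big\|_F\le\sqrt2\,\|\bar C-C\|_F .$$
Exchanging $C$ and $\bar C$ gives the same bound for $\||Z|-H\|_F$.

Let $W=[w_1,\dots,w_{p+q}]$. The score matrix $U=F\widehat Y^*W$ is within $\mathcal E$ of $ZW$. We have $|(ZW)^*|=|Z^*|$, $|ZW|=W^*|Z|W$ and $W^*\widehat HW=\operatorname{diag}(\widehat\lambda)$. So (F4), (13) and (14) yield
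$$\big\||U^*|-A\big\|_F\lesssim\mathcal E,\qquad\big\||U|-\Lambda\big\|_F\lesssim\mathcal E,\qquad\Lambda=\operatorname{diag}(\lambda). \tag{15}$$

If $U$ has fewer than $n$ columns, append zero columns. If it has more, delete those beyond the $n$th. The deleted columns have total Frobenius norm $O(\mathcal E)$, because $\|Ue_j\|=\|(|U|-\Lambda)e_j\|$ for $j>n$. By (F4), the bounds (15) continue to hold for the resulting square matrix $U=[\mathbf u_1,\dots,\mathbf u_n]$.

Its unitary polar factor satisfies $U=\widehat V|U|=|U^*|\widehat V$. Therefore
$$\|U-\widehat V\Lambda\|_F\lesssim\mathcal E,\qquad\|U-A\widehat V\|_F\lesssim\mathcal E,$$
and hence $\|A\widehat V-\widehat V\Lambda\|_F\lesssim\mathcal E$. These are the remaining assertions of Theorem 2. ∎

### A.3 Proof of Corollary 1

The vector $(\lambda_1,\dots,\lambda_s)$ belongs to the simplex, so projection does not increase the $\ell_2$ error. The first assertion follows from the triangle inequality and $\|v\|_\alpha\le\max\{1,s^{1/\alpha-1/2}\}\|v\|_2$. For the second, the $\ell_1$ error is at most $\theta$. Two distributions on $s$ points at $\ell_1$ distance $u\le1/2$ have entropies differing by at most $u\log(s/u)$ [24, Theorem 17.3.3]. This bound is increasing for $u\le1/e$. ∎

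## Appendix B: Limitations

**Decoding cost.** Theorem 2 improves the number of frequencies, and hence the size of the accumulated matrix. It does not give a faster overall algorithm in high dimension. The decoder solves $L$ convex programs in $|\mathcal X|$ variables, a number that is independent of $n$ but generally exponential in $d$. If raw samples may be retained instead of Fourier moments, a random subsample occupying the same memory achieves a comparable eigenvalue error by [5, Theorem 1].

**Scope.** The decoder needs a known bounded domain, which FKEA does not. The kernel in Theorem 1(b) has a discrete spectral measure that depends on $d$ and $r$. Our lower bounds concern eigenvalues only. We have not optimized the constants or logarithms, and we report no experiments.
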